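# On cuts from smaller complete set packing and set partitioning polytopes: Tight integrality gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Column generation algorithms often take cuts from a complete set packing or set partitioning polytope with few rows and apply them to subsets of the rows of a larger problem. This paper determines the worst-case limit of that approach for nonnegative maximization objectives. Suppose that a problem has $n$ rows and that all valid inequalities of all its subsystems with $n-m$ rows are added. We show that the worst-case integrality gap is $\Theta(\min\{m/\ln m,\sqrt n\})$ for all $2\le m<n$. It is $(1+o(1))\,m/\ln m$ when $m\to\infty$ and $m=o(\sqrt n\ln n)$. The lower bounds are attained by clique facets.

*Keywords:* Set packing, Set partitioning, Polyhedral combinatorics, Multi-row cuts, Integrality gap

## 1. Introduction

Let $[n]=\{1,\dots,n\}$ be a set of rows, and call each nonempty subset of $[n]$ a column. A packing is a family of pairwise disjoint columns, and a partition is a packing that covers $[n]$. The convex hulls of their incidence vectors $\lambda=(\lambda_S)$ are the complete set packing polytope $CSPP_\le(n)$ and the complete set partitioning polytope $CSPP_=(n)$. A clique is a family $K$ of pairwise intersecting columns. If $K$ is maximal, then $\sum_{S\in K}\lambda_S\le1$ induces a facet of $CSPP_\le(n)$ [13].

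An inequality for these polytopes has a coefficient for every conceivable column, which makes it suitable for column generation. Jepsen et al. [12] used rank 1 cuts on small subsets of rows in vehicle routing. Pecin et al. [14] computed the multipliers of all rank 1 facets of $CSPP_=(k)$ for $k\le5$. Bulhões, Pessoa, Protti and Uchoa [3] related the facets of the two polytopes, characterized the rank 1 clique facets, and extended the multipliers of [14] to infinite families.

We ask how much could be gained by carrying this work to its end. Suppose that all facets for $k$ rows were known, whatever their rank, and were imposed on every $k$-subset of the $n$ rows. The answer is best expressed through the number $m=n-k$ of omitted rows. For $D\subseteq[n]$ and $1\le m<n$, define

$$P_D=\operatorname{Conv}\Big\{\lambda\in\{0,1\}^{2^n-1}:\ \sum_{S\ni i}\lambda_S\le1\ \text{ for all } i\notin D\Big\},\qquad \mathcal L(n,m)=\bigcap_{|D|=m}P_D .$$

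Define $P_D^=$ and $\mathcal L_=(n,m)$ in the same way, with equations in place of the inequalities. The worst-case integrality gap is

$$\gamma(n,m)=\sup_{w\ge0,\ w\ne0}\ \frac{\max\{w^T\lambda:\lambda\in\mathcal L(n,m)\}}{\max\{w^T\lambda:\lambda\in CSPP_\le(n)\}} .$$

For $k=1$ we obtain the linear relaxation. Its gap is well known to have order $\sqrt n$, with projective planes giving the lower bound (see [7,4], and [9] for the corresponding approximation algorithm). Bodur et al. [2] proved that cuts from $k$ rows, even aggregated ones, improve a packing bound by a factor of at most $k+1$. For $k$ original rows of a set packing problem the factor is at most $\sqrt k$, so $\gamma(n,n-k)=\Omega(\sqrt{n/k})$. This is the best earlier estimate that we know of, and it is only a constant when $k$ is proportional to $n$.

Other forms of locality lead to different relaxations. Dey, Molinaro and Wang [5] limit the number of variables in a cut. Eisenbrand et al. [6] select the columns that meet a few rows and keep all conflicts among them, including conflicts on other rows. Our bounds do not concern those relaxations.

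This paper determines the order of $\gamma(n,m)$:

$$\gamma(n,m)=\Theta\Big(\min\Big\{\frac m{\ln m},\ \sqrt n\Big\}\Big)\qquad(2\le m<n).$$

Thus the gap drops to $o(\sqrt n)$ only when a single cut may use all but $o(\sqrt n\ln n)$ of the rows. In that range, provided $m\to\infty$, we also find the leading constant: $\gamma(n,m)=(1+o(1))\,m/\ln m$. First, we show that packing and partitioning have the same gap and prove the upper bounds (Section 2). Second, we construct cliques that escape detection when the omitted rows are random (Section 3.1), and merge them into one clique that escapes detection for every choice of omitted rows (Section 3.2). Finally, we deduce the two estimates and show that adding all rank 1 cuts on all $n$ rows does not change the order of the gap (Section 3.3).

## 2. Properties

**Definition 1.** A *$D$-packing* is a family of columns in which any two members intersect only inside $D$. For $\lambda\ge0$, the *cost* $\chi_D(\lambda)$ is the least total weight of a nonnegative combination of incidence vectors of $D$-packings that is componentwise at least $\lambda$.

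The vertices of $P_D$ are the incidence vectors of the $D$-packings. Every subfamily of a $D$-packing is again a $D$-packing. Hence a vector $\lambda\ge0$ belongs to $P_D$ iff $\chi_D(\lambda)\le1$. The cost is monotone, subadditive and positively homogeneous, and $\chi_D(\lambda)\le\sum_S\lambda_S$.

Enlarging $D$ enlarges $P_D$, so $\mathcal L(n,m)$ grows with $m$. Since $m<n$, every point of $\mathcal L(n,m)$ satisfies all $n$ row constraints.

Lemmas 1 and 2 connect these definitions with the complete polytopes.

**Lemma 1.** *Let $R=[n]\setminus D$ be nonempty. For $\emptyset\ne T\subseteq R$, put $\bar\lambda_T=\sum_{S:\,S\cap R=T}\lambda_S$. A vector $\lambda\in[0,1]^{2^n-1}$ belongs to $P_D$ iff $\bar\lambda$ belongs to the complete set packing polytope on $R$.*

**Proof.** The nonempty traces on $R$ of the members of a $D$-packing are pairwise disjoint. This proves necessity.

Conversely, draw a random packing on $R$ whose mean incidence vector is $\bar\lambda$. Replace each member $T$ by one column $S$ with $S\cap R=T$, chosen with probability $\lambda_S/\bar\lambda_T$. Add each column $S\subseteq D$ with probability $\lambda_S$. The result is a random $D$-packing with mean $\lambda$. □

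Thus $\mathcal L(n,m)$ is exactly the relaxation obtained by imposing all facets of $CSPP_\le(n-m)$ on all subsets of $n-m$ rows.

**Lemma 2.** *Every point of $\mathcal L(n,m)$ can be turned into a point of $\mathcal L_=(n,m)$ by increasing singleton coordinates. Consequently, $\gamma(n,m)$ is also the worst-case gap between $\mathcal L_=(n,m)$ and $CSPP_=(n)$ for nonnegative maximization objectives.*

**Proof.** Given $\lambda\in\mathcal L(n,m)$, obtain $\lambda'$ by adding the slack of each row $i$ to $\lambda_{\{i\}}$. Fix $D$ with $|D|=m$ and write $\lambda$ as a convex combination of $D$-packings. Complete each of them with the singletons of its uncovered rows outside $D$. This gives a point of $P^=_D$ that agrees with $\lambda'$, except possibly on singletons inside $D$. Those coordinates range freely over $[0,1]$ in $P_D^=$, so $\lambda'\in P_D^=$.

Since $\mathcal L_=(n,m)\subseteq\mathcal L(n,m)$, every $w\ge0$ has the same maximum over these two sets. Completion by singletons shows the same for $CSPP_=(n)$ and $CSPP_\le(n)$. □

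We now prove the upper bounds. The bound $\sqrt n$ is the standard greedy estimate, included for completeness.

**Theorem 1.** *For $1\le m<n$ and $0<p<1$,*

$$\gamma(n,m)\le\min\Big\{\sqrt n,\ \ \frac{n}{p(n-m)}+(1-p)^{-m}\Big\}.$$

**Proof.** It suffices to bound $\chi_\emptyset(\lambda)$ for $\lambda\in\mathcal L(n,m)$. Summing the row constraints gives $\sum_S|S|\lambda_S\le n$.

Process the columns in order of nonincreasing size. A column $S$, together with the earlier columns that meet it, has total $\lambda$-value at most $\min\{|S|,n/|S|\}\le\sqrt n$. We can therefore assign to $S$ a subset of $[0,\sqrt n]$ of measure $\lambda_S$ that avoids the subsets assigned to those earlier columns. Each point of the interval defines a packing, so $\chi_\emptyset(\lambda)\le\sqrt n$.

For the second bound, call $S$ small if $|S|\le p(n-m)$. The other columns have total value, and hence cost, at most $n/(p(n-m))$.

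Let $D$ be a uniformly random $m$-subset of $[n]$, and let $\lambda^D$ be the restriction of $\lambda$ to the columns disjoint from $D$. A $D$-packing of such columns is a packing, so $\chi_\emptyset(\lambda^D)\le1$. By convexity, $\chi_\emptyset(\mathbb E\lambda^D)\le1$. A small column $S$ is disjoint from $D$ with probability

$$\prod_{i=0}^{m-1}\Big(1-\frac{|S|}{n-i}\Big)\ge(1-p)^m .$$

Hence the restriction of $\lambda$ to the small columns has cost at most $(1-p)^{-m}$. Adding the two costs completes the proof. □

## 3. Clique facets

We seek a vector that is supported on a clique, has a large coordinate sum $q$, and has cost close to 1 for every set $D$ of about $q\ln q$ rows. The $D$-packings that certify this cost will consist of columns that share one row of $D$ and are otherwise disjoint.

### 3.1. Frames

Let $q$ be a prime, $G$ a positive integer, and $\ell$ a positive multiple of $G$. Split $[\ell]$ into $G$ groups $J_1,\dots,J_G$ of equal size.

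**Definition 2.** A *frame* $\Phi$ consists of:

- pairwise disjoint nonempty sets $U_b\subseteq[n]$, one for each $b\in\mathbb F_q$;
- $\ell q^2$ distinct rows outside these sets, called *points* and labelled $(j,x,y)$ with $j\in[\ell]$ and $x,y\in\mathbb F_q$;
- $q$ further distinct rows $\sigma_y$, one for each $y\in\mathbb F_q$.

Let $C=\mathbb F_q^{2\ell+1}$. For $c=(b_0;a_1,b_1,\dots,a_\ell,b_\ell)\in C$, the frame defines the column

$$S_c=U_{b_0}\ \cup\ \{(j,x,a_jx+b_j):j\in[\ell],\ x\in\mathbb F_q\}\ \cup\ \{\sigma_{a_1+\dots+a_\ell}\}.$$

The vector $\lambda^\Phi$ has value $q/|C|$ on each $S_c$ and is zero elsewhere.

The points form $\ell$ affine planes, and $S_c$ contains one line from each. The columns $S_c$ are distinct, so the coordinates of $\lambda^\Phi$ sum to $q$. The rows $\sigma_y$ link the planes in the way that the Hajós construction [8] links color-critical graphs. The sets $U_b$ will be used in Section 3.2 to link different frames.

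**Lemma 3.** *The columns of a frame form a clique.*

**Proof.** If two columns have different slopes $a_j$ in some plane $j$, their lines in that plane meet. Otherwise their slopes have the same sum $y$, and both columns contain $\sigma_y$. □

Fix $D\subseteq[n]$. Let $X_g(c)$ be the number of points $(j,x,y)\in S_c\cap D$ with $j\in J_g$, and put $X(c)=\sum_gX_g(c)$. We write $\mathbf 1[\cdot]$ for an indicator.

**Lemma 4.** *For every frame $\Phi$, every $D\subseteq[n]$ and every $\theta>0$,*

$$\chi_D(\lambda^\Phi)\le\frac1{|C|}\sum_{c\in C}\Big(\frac{X(c)}\theta+\sum_{g=1}^GX(c)\,\mathbf 1[X(c)-X_g(c)<\theta]+q\,\mathbf 1[X(c)=0]\Big).\tag{1}$$

**Proof.** Fix a point $\rho=(h,x,y)\in D$. For $1\le g\le G$, define $v_g\in C$ by:

- $(a_j,b_j)=(0,1)$ for $j\in J_g\setminus\{h\}$;
- $(a_h,b_h)=(1,-x)$ if $h\in J_g$;
- $b_0=1$ if $g=1$;
- all other entries equal to zero.

These vectors are linearly independent, and adding any of them to $c$ preserves $a_hx+b_h$. Hence $\{c:\rho\in S_c\}$ is partitioned into cosets of their span, which we call the *boxes of $\rho$*. Choose an origin $c^0$ in each box and write its members as $c^0+\sum_gt_gv_g$, with $t\in\mathbb F_q^G$. Boxes have the following two properties.

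(i) On a box, $X_g$ depends only on $t_g$.

(ii) If two members of a box differ in every coordinate $t_g$, their columns intersect exactly in $\rho$.

Property (i) holds because only $v_g$ moves the lines in the planes of $J_g$. For (ii), the two members have different values of $b_0$, so their sets $U_{b_0}$ are disjoint. In each plane $j\ne h$, their lines are parallel and distinct. In plane $h$, their lines pass through $\rho$ with different slopes. Since exactly one slope differs, their rows $\sigma_y$ differ as well.

As $\rho$ ranges over the points in $D$, each $c\in C$ lies in exactly $X(c)$ boxes. We cover $\lambda^\Phi$ with three kinds of $D$-packings, one for each term of (1).

*Columns with $X(c)\ge\theta$.* Partition each box into diagonals $\{t+s(1,\dots,1):s\in\mathbb F_q\}$. By (ii), every diagonal is a $D$-packing. There are $\sum_cX(c)/q$ diagonals in total. Give each of them weight $q/(\theta|C|)$. Every column with $X(c)\ge\theta$ then receives at least $q/|C|$, and the total weight is the first term of (1).

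*Columns with $0<X(c)<\theta$.* Consider a box $B$ and define

$$B_g=\{c\in B:X(c)-X_g(c)<\theta\}.$$

By (i), membership in $B_g$ does not depend on $t_g$. Each value of $t_g$ therefore occurs exactly $|B_g|/q$ times in $B_g$.

Form a graph on the members of $B$ with $X(c)<\theta$, joining two of them when they agree in some coordinate $t_g$. All its vertices lie in every $B_g$, so each closed neighborhood has at most $\sum_g|B_g|/q$ vertices. A greedy coloring uses at most that many colors. By (ii), every color class is a $D$-packing.

Give each color class weight $q/|C|$, and do this for all boxes. Every column with $0<X(c)<\theta$ lies in some box and is therefore covered. The total weight is at most $\sum_B\sum_g|B_g|/|C|$, which is the second term of (1).

*Columns with $X(c)=0$.* Cover each of them by a one-column packing of weight $q/|C|$. This gives the third term. □

### 3.2. Merging frames

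Lemma 4 gives a good bound when the frame is placed at random relative to $D$. To handle all sets $D$ at once, we average many independent placements and apply a union bound, a standard device that goes back at least to Adleman [1]. The difficulty is that columns from different frames must intersect. We cannot simply reserve rows for this purpose, since $D$ might consist of reserved rows only. We therefore let each frame spend a different small part of the rows on its sets $U_b$.

Fix $0<\varepsilon\le1/20$. Let $q$ be a prime that is sufficiently large in terms of $\varepsilon$, and let

$$n\ge24q^2/\varepsilon^4,\qquad m=\lceil(1+6\varepsilon)\,q\ln q\rceil .$$

By Bertrand's postulate, there is a prime $Q$ with $q/\varepsilon^2\le Q\le2q/\varepsilon^2$. Put

$$p=q/Q\le\varepsilon^2,\qquad r=\lfloor n/Q^2\rfloor\ge6,\qquad G=\lceil1/\varepsilon\rceil .$$

Let $\ell$ be the largest multiple of $G$ with $\ell q^2+q\le(1-\varepsilon^2)n$. Since $(G+1)q^2\le\varepsilon^2n$, we have

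$$\ell q^2\ge(1-2\varepsilon^2)n\ge(1-\varepsilon)n.\tag{2}$$

Fix pairwise disjoint sets $\Pi_1,\dots,\Pi_r\subseteq[n]$ of size $Q^2$, and identify each with $\mathbb F_Q^2$. For every $\kappa\in\mathbb F_Q^r$, independently, draw a frame $\Phi_\kappa$ in two steps.

1. Choose independent uniformly random injections $\tau_1,\dots,\tau_r:\mathbb F_q\to\mathbb F_Q$. Let $U_b$ be the union over $i\in[r]$ of the lines $y=\kappa_ix+\tau_i(b)$ in $\Pi_i$.
2. Let $F=[n]\setminus\bigcup_bU_b$. Place the points and the rows $\sigma_y$ by a uniformly random injection into $F$.

The sets $U_b$ are pairwise disjoint, because they use distinct parallel lines in each $\Pi_i$. Step 2 is possible because $|F|=n-rqQ\ge(1-p)n\ge\ell q^2+q$.

**Lemma 5.** *For every outcome, the columns of all the frames $\Phi_\kappa$ together form a clique.*

**Proof.** Lemma 3 covers two columns of the same frame. If $\kappa_i\ne\kappa'_i$, then a column of $\Phi_\kappa$ and a column of $\Phi_{\kappa'}$ contain lines of different slopes in $\Pi_i$, and these lines meet. □

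We use three standard facts about a hypergeometric variable $Z$ with mean $\mu>0$:

$$\operatorname{Var}Z\le\mu,\qquad\Pr[Z=0]\le e^{-\mu},\qquad\Pr[Z\le\mu-s]\le e^{-s^2/(2\mu)}\quad(s\ge0).\tag{3}$$

For the last one, see [11, Theorems 2.1 and 2.10].

**Lemma 6.** *For every $D\subseteq[n]$ with $|D|=m$,*

$$\frac1{Q^r}\sum_{\kappa\in\mathbb F_Q^r}\mathbb E\,\chi_D(\lambda^{\Phi_\kappa})\le1+3\varepsilon .$$

**Proof.** Regard $\kappa$ as uniformly random, so that the left-hand side is a single expectation. The $o(1)$ terms below refer to $q\to\infty$ with $\varepsilon$ fixed. They are uniform in $n$ and $D$.

We first show that step 1 rarely uses much of $D$. Let $Y=|D\setminus F|$. A row of $\Pi_i$ lies outside $F$ with probability $p$, and a row in no $\Pi_i$ always lies in $F$. Rows in different planes $\Pi_i$ behave independently.

Two distinct rows of $\Pi_i$ lie on a common line of slope $\kappa_i$ with probability at most $1/Q$. Given that they do, both lie outside $F$ with probability $p$. Given that they do not, this probability is $q(q-1)/(Q(Q-1))\le p^2$. The covariance of the two indicators is thus at most $p/Q$, and

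$$\mathbb EY\le pm\le\varepsilon m,\qquad\operatorname{Var}Y\le pm+pm^2/Q .$$

Chebyshev's inequality gives

$$\Pr[Y>2\varepsilon m]\le\frac p{\varepsilon^2}\Big(\frac1m+\frac1Q\Big)\le\frac1m+\frac{\varepsilon^2}q .$$

The cost of $\lambda^{\Phi_\kappa}$ never exceeds $q$. Hence the event $Y>2\varepsilon m$ contributes at most $\varepsilon^2+o(1)$ to the expectation.

Now condition on $\kappa$ and on an outcome of step 1 with $Y\le2\varepsilon m$. For each fixed $c\in C$, the $\ell q$ points of $S_c$ form a uniformly random subset of $F$ of that size. So $X(c)$ is hypergeometric, and by (2) its mean satisfies

$$\mu=\frac{\ell q\,|D\cap F|}{|F|}\ge(1-\varepsilon)(1-2\varepsilon)\frac mq\ge(1-3\varepsilon)(1+6\varepsilon)\ln q\ge(1+\varepsilon)\ln q .$$

Put $\theta=(1-2\varepsilon)\mu$. The variable $X(c)-X_g(c)$ is also hypergeometric, and its mean $(1-1/G)\mu$ lies between $(1-\varepsilon)\mu$ and $\mu$. By (3), it is less than $\theta$ with probability at most $e^{-\varepsilon^2\mu/2}$. Moreover, $\mathbb EX(c)^2\le(\mu+1)^2$. The Cauchy–Schwarz inequality yields

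$$\mathbb E\big(X(c)\,\mathbf 1[X(c)-X_g(c)<\theta]\big)\le(\mu+1)e^{-\varepsilon^2\mu/4}.$$

By Lemma 4 and (3), the conditional expectation of the cost is at most

$$\frac1{1-2\varepsilon}+G(\mu+1)e^{-\varepsilon^2\mu/4}+qe^{-\mu}=\frac1{1-2\varepsilon}+o(1).$$

Finally, $1/(1-2\varepsilon)+\varepsilon^2<1+3\varepsilon$ for $0<\varepsilon\le1/20$. □

**Theorem 2.** *For every $0<\varepsilon\le1/20$ there is a $q_0$ with the following property. If $q\ge q_0$ is prime, $n\ge24q^2/\varepsilon^4$ and $(1+6\varepsilon)q\ln q\le m<n$, then some $\lambda\in\mathcal L(n,m)$ is supported on a clique and satisfies*

$$\sum_S\lambda_S=\frac q{1+4\varepsilon}.$$

*In particular, $\gamma(n,m)\ge q/(1+4\varepsilon)$.*

**Proof.** Since $\mathcal L(n,m)$ grows with $m$, we may assume that $m=\lceil(1+6\varepsilon)q\ln q\rceil$.

Fix $D$ with $|D|=m$. The $Q^r$ variables $\chi_D(\lambda^{\Phi_\kappa})$ are independent and take values in $[0,q]$. By Hoeffding's inequality [10], their average exceeds its expectation by more than $\varepsilon$ with probability at most

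$$\exp(-2\varepsilon^2Q^r/q^2)\le\exp(-2Q^{r-2}).$$

There are at most $n^m$ sets $D$. Since $r\ge6$ and $q$ is large, we have $m\le Q^2$ and $n<(r+1)Q^2\le Q^r$. Therefore

$$m\ln n\le rQ^3\le Q^{r-2}.$$

By the union bound and Lemma 6, there is an outcome in which the average cost is at most $1+4\varepsilon$ for all $D$ simultaneously. For that outcome, put

$$\lambda=\frac1{(1+4\varepsilon)Q^r}\sum_\kappa\lambda^{\Phi_\kappa}.$$

Subadditivity gives $\chi_D(\lambda)\le1$ for every $D$ of size $m$, so $\lambda\in\mathcal L(n,m)$. Its coordinates sum to $q/(1+4\varepsilon)$, and its support is a clique by Lemma 5. The objective that is 1 on this clique and 0 elsewhere has integer optimum 1. □

### 3.3. The integrality gap

**Theorem 3.** *The gap $\gamma(n,m)$ has the following properties.*

*(a) There are absolute constants $c_1,c_2>0$ such that, for all $2\le m<n$,*

$$c_1\min\Big\{\frac m{\ln m},\sqrt n\Big\}\le\gamma(n,m)\le c_2\min\Big\{\frac m{\ln m},\sqrt n\Big\}.$$

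*(b) If $m\to\infty$ and $m=o(\sqrt n\ln n)$, then $\gamma(n,m)=(1+o(1))\,m/\ln m$.*

**Proof.** For large $m$, apply Theorem 1 with $p=(\ln m-2\ln\ln m)/m$. Then $(1-p)^{-m}=(1+o(1))\,m/\ln^2m$, so

$$\gamma(n,m)\le(1+o(1))\,\frac n{n-m}\cdot\frac m{\ln m}\qquad(m\to\infty).$$

This proves the upper bound in (b). It also proves the upper bound in (a) for large $m\le n/2$, since $\gamma(n,m)\le\sqrt n$ always holds. For bounded $m\le n/2$, take $p=1/2$. For $m>n/2$, we have $\sqrt n=O(m/\ln m)$, so the bound $\sqrt n$ suffices.

For the lower bound in (a), take $\varepsilon=1/20$ and put

$$z=\min\Big\{\frac m{(1+6\varepsilon)\ln m},\ \varepsilon^2\sqrt{\frac n{24}}\Big\}.$$

We may assume that $q_0\ge3$. If $z<2q_0$, the trivial bound $\gamma(n,m)\ge1$ suffices. Otherwise, choose a prime $q\in[z/2,z]$. Then $q\le m$, so $(1+6\varepsilon)q\ln q\le m$, and also $n\ge24q^2/\varepsilon^4$. Theorem 2 gives $\gamma(n,m)\ge z/3$.

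The assumptions of (b) imply $m/\ln m=o(\sqrt n)$. This is clear when $m\le n^{1/4}$, and otherwise $\ln m\ge\frac14\ln n$. Fix $0<\varepsilon\le1/20$, and let $q$ be the largest prime not exceeding $m/((1+6\varepsilon)\ln m)$. The hypotheses of Theorem 2 eventually hold, and the prime number theorem gives

$$\liminf\frac{\gamma(n,m)\ln m}m\ge\frac1{(1+4\varepsilon)(1+6\varepsilon)}.$$

Letting $\varepsilon\to0$ completes the proof. □

The inequality responsible for the gap can be taken to be a facet of both complete polytopes. That non-row clique facets carry over to partitioning is an instance of the correspondence in [3]. We include the short direct argument.

**Corollary 1.** *Under the hypotheses of Theorem 2, some clique inequality $\sum_{S\in K}\lambda_S\le1$ induces a facet of both $CSPP_\le(n)$ and $CSPP_=(n)$, while its left-hand side is at least $q/(1+4\varepsilon)$ at a point of $\mathcal L_=(n,m)$.*

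**Proof.** Extend the clique of Theorem 2 to a maximal clique $K$, and apply Lemma 2 to the point. The inequality induces a facet of $CSPP_\le(n)$ by [13].

The clique $K$ contains no singleton, since otherwise its inequality would be a row constraint and could not be violated. Hence the partition into singletons is not on the face that the inequality induces on $CSPP_=(n)$, and this face is proper.

Suppose that $\alpha^T\lambda=\alpha_0$ holds on the face. After subtracting multiples of the row equations, we may assume that $\alpha$ vanishes on singletons. Completing $S\in K$ by singletons gives $\alpha_S=\alpha_0$. For a column $S\notin K$, maximality gives $[n]\setminus S\in K$, and the partition $\{S,[n]\setminus S\}$ gives $\alpha_S=0$. The equation is thus a multiple of the clique equation, so the face is a facet. □

The next statement combines Theorem 3 with the known factor 2 for rank 1 cuts of packing problems [2].

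**Corollary 2.** *For $2\le m<n$, the worst-case gap remains $\Theta(\min\{m/\ln m,\sqrt n\})$ when $\mathcal L(n,m)$ is strengthened by all rank 1 cuts*

$$\sum_S\Big\lfloor\sum_{i\in S}u_i\Big\rfloor\lambda_S\le\Big\lfloor\sum_{i=1}^nu_i\Big\rfloor,\qquad u\in\mathbb R^n_{\ge0}.$$

**Proof.** Let $\lambda\in\mathcal L(n,m)$, and let $\beta$ be the right-hand side of a cut. If $\beta=0$, all its coefficients vanish. Otherwise, the row constraints bound its left-hand side at $\lambda$ by $\sum_iu_i<\beta+1\le2\beta$. So $\lambda/2$ lies in $\mathcal L(n,m)$ and satisfies every cut. □

## 4. Concluding remarks

By Theorem 3, even a full description of $CSPP_=(k)$ or $CSPP_\le(k)$, imposed on all $k$-subsets of rows, leaves a gap of order $\sqrt n$ whenever $k\le n-\sqrt n\ln n$. This is the order of the gap with no cuts at all. Exponentially many columns are not needed for this conclusion. In that range $q$ has order $\sqrt n$, so $r$ and $\ell$ are bounded, and the construction uses at most $Q^rq^{2\ell+1}=n^{O(1)}$ columns.

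These are worst-case statements about nonnegative maximization objectives. They do not predict the strength of cuts for routing costs or for short columns. We have not determined the leading constant of $\gamma(n,m)$ when $m=\Omega(\sqrt n\ln n)$, or its exact value for bounded $m$.
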